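# The Prior Sets the Worst-Case Sample Complexity of Posterior Tracking in Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior tracking identifies the best Bernoulli arm by sampling according to the optimal allocation of an instance drawn from the posterior. Ariu and Komiyama (2026) proved that it is asymptotically optimal as the error probability $\delta$ tends to zero, for all Beta priors with integer parameters. We determine how much of this guarantee survives at a given confidence level. Let all arms have the prior $\mathrm{Beta}(a,b)$ with integers $a,b\ge1$, and fix $K\ge3$ arms and $\delta\le1/4$. We prove that the worst-case expected stopping time, over instances with characteristic time at most $T$, is $T^{b+o(1)}$. It is therefore nearly linear under the uniform prior and nearly quadratic under $\mathrm{Beta}(2,2)$. For $b\ge2$, the lower bound comes from explicit instances with means close to one. With probability bounded away from zero, the best arm succeeds on every pull and is nevertheless almost abandoned. The matching upper bound holds for every number of arms and every $\delta$, and its leading coefficient is arbitrarily close to the characteristic time.

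## 1 Introduction

In fixed-confidence best-arm identification, a learner must find the arm with the largest mean while erring with probability at most $\delta$. On an instance $\mu$, this takes at least $T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ samples in expectation for $\delta\le1/2$, where $T^\star(\mu)$ is the characteristic time (Garivier and Kaufmann, 2016). Ariu and Komiyama (2026) showed that posterior tracking attains this bound as $\delta\to0$ in Bernoulli bandits, with no forced exploration.

The prior does not appear in their limit, and they leave a non-asymptotic analysis open. One might expect a few prior pseudo-observations to affect only the constants of such an analysis. We ask:

*At a given confidence level, how much larger than $T^\star(\mu)$ can the sample complexity of posterior tracking be?*

### 1.1 Contributions

We answer this question up to logarithmic factors for a common prior $\mathrm{Beta}(a,b)$ with integer parameters.

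First, we prove a lower bound for $b\ge2$ and fixed $K\ge3$. The instance $(1-\varepsilon,1-2\varepsilon,\dots,1-2\varepsilon)$ has characteristic time of order $1/\varepsilon$. With probability bounded below independently of $\varepsilon$, posterior tracking runs on it for $\varepsilon^{-b}/\mathrm{polylog}(1/\varepsilon)$ rounds. This holds for the usual stopping rule when $\delta\le1/4$, and for every $\delta$-correct stopping rule when $\delta$ is below a constant. The best arm returns only successes on these runs, so the delay is caused by the sampling rule itself.

Second, we prove that for every $\zeta>0$, every $K\ge2$, every instance with a unique best arm and every $\delta$,

$$\mathbb E_\mu[\tau_\delta]\le(1+\zeta)\,T^\star\log(1/\delta)+C_\zeta\,(T^\star)^{b}\log^{10}(2T^\star),$$

where $C_\zeta$ depends only on $\zeta$ and the prior. Under the uniform prior, posterior tracking is thus instance-optimal up to logarithmic factors for all $\delta\le1/4$.

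The two bounds also locate the start of the asymptotic regime. For fixed $K\ge3$ and instances with $T^\star\le T$, the worst-case sample complexity approaches $T\log(1/\delta)$ once $\log(1/\delta)$ passes $T^{b-1+o(1)}$.

### 1.2 Related work

Tabata et al. (2023) studied posterior tracking for classification bandits. The closest work is that of Ariu and Komiyama (2026), whose algorithm we analyze unchanged. For a common prior, our upper bound implies their sample-complexity theorem, and its proof does not use their long-gap argument.

Finite-confidence bounds are known for other sampling rules (Degenne et al., 2019; Wang et al., 2021; Barrier et al., 2022). Poiani et al. (2025) treat Track-and-Stop with means in a compact interval, and at fixed $\delta$ their bound grows at least as $(T^\star)^4$. For a Gaussian top-two rule, Jourdan and Degenne (2023) obtain a remainder of order $(H\log H)^\alpha$, where $H$ is the gap complexity and $\alpha>1$. For a Bernoulli top-two rule, Nguyen and Dam (2026) obtain the best leading coefficient for a fixed leader fraction, with instance-dependent remainders. None of these bounds combines the coefficient $T^\star$ with a remainder nearly linear in $T^\star$, as ours does for $b=1$.

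The regret of Thompson sampling is known to depend on the prior (Honda and Takemura, 2014; Liu and Li, 2016). Kalvit and Zeevi (2021) showed that its sampling proportions have a random limit when both arms always succeed. Our example is related to the monopoly effect in urns with superlinear feedback (Drinea et al., 2002). The additional difficulty is that the oracle gives positive weight to every arm, and we must show that this weight cannot rescue a neglected one. Tied suboptimal arms are a known obstacle to stopping (Balagopalan et al., 2025). Slow runs usually come from unlucky rewards of the best arm (Fan and Glynn, 2021), which play no role here.

The upper bound uses two earlier ideas. We charge unproductive rounds to posterior odds of the best arm, following Agrawal and Goyal (2013). We also compare the stopping statistic with accumulated per-round information, as in Degenne et al. (2019) and Poiani et al. (2025).

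Sections 2 and 3 fix the model and the algorithm, and Section 4 states the results. Section 5 proves that the best arm can be neglected, and Section 6 deduces the theorems. The appendices contain the remaining proofs.

## 2 Setting

There are $K\ge2$ Bernoulli arms, labelled so that $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. Each arm has its own i.i.d. reward sequence, independent of the other sequences and of the learner's randomization. Let $I_t$ be the arm pulled in round $t$, and let $\mathcal F_t$ be generated by the first $t$ pulls and rewards. We write $N_i(t)$, $S_i(t)$ and $\hat\mu_i(t)$ for the pull count, success count and empirical mean of arm $i$.

A stopping time $\tau$ with recommendation $\hat a$ is *$\delta$-correct* if, on every instance with a unique best arm, it stops with a wrong recommendation with probability at most $\delta$.

Let $d=\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put

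$$V(x)=x(1-x),\qquad \bar x=\arcsin\sqrt x,\qquad h(x,y)=|\bar x-\bar y|.$$

The metric $h$ gives estimates that are uniform up to the endpoints of $[0,1]$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the prior and may change between occurrences. Constants $C_\zeta$ may also depend on $\zeta$.

### 2.1 Posterior and oracle allocation

The arms have independent $\mathrm{Beta}(a,b)$ priors with integers $a,b\ge1$. Let $\pi_{i,n}$ be the posterior of arm $i$ after its first $n$ rewards, and let $\Pi_t=\bigotimes_i\pi_{i,N_i(t)}$.

Suppose that $x\in(0,1)^K$ has a unique largest coordinate $x_k$. We call $k$ the *leader* and define

$$g(x)=\frac1{T^\star(x)}=\max_{w}\ \min_{j\ne k}\ \inf_{\lambda_k\le\lambda_j}\big\{w_kd(x_k,\lambda_k)+w_jd(x_j,\lambda_j)\big\},$$

where $w$ ranges over probability vectors. Let $w^\star(x)$ be the maximizer, and set

$$n_i=n_i(x)=T^\star(x)w_i^\star(x),\qquad m_j=\frac{n_kx_k+n_jx_j}{n_k+n_j}.$$

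By Garivier and Kaufmann (2016, Lemmas 3–4, Theorem 5 and Proposition 6), $w^\star(x)$ is unique, positive and continuous in $x$. Moreover, for every $j\ne k$,

$$\inf_{\lambda_k\le\lambda_j}\{n_kd(x_k,\lambda_k)+n_jd(x_j,\lambda_j)\}=n_kd(x_k,m_j)+n_jd(x_j,m_j)=1,\tag{1}$$

and

$$\sum_{j\ne k}\frac{d(x_k,m_j)}{d(x_j,m_j)}=1.\tag{2}$$

Without an argument, $T^\star$ means $T^\star(\mu)$.

## 3 Algorithm

### 3.1 Sampling rule

Posterior tracking begins with one pull of each arm. In every later round $t$, it draws $\theta_t\sim\Pi_{t-1}$ and pulls arm $i$ with probability $w_{i,t}=w_i^\star(\theta_t)$. The coordinates of $\theta_t$ are almost surely distinct. For the analysis, sampling continues after the stopping time.

### 3.2 Stopping rule

The generalized likelihood ratio (GLR) statistic of arm $i$ is

$$\Gamma_i(t)=\min_{j\ne i}\ \inf_{\lambda_i\le\lambda_j}\big\{N_i(t)d(\hat\mu_i(t),\lambda_i)+N_j(t)d(\hat\mu_j(t),\lambda_j)\big\}.$$

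Let $\tau_\delta$ be the first $t>K$ at which $\max_i\Gamma_i(t)$ reaches

$$\beta(t,\delta)=6\log(1+\log(t+1))+2C_{\exp}\Big(\tfrac12\log\tfrac{K-1}\delta\Big).$$

The maximizing arm is then recommended. Here $C_{\exp}(x)=x+o(x)$ is the nondecreasing calibration function of Kaufmann and Koolen (2021, Theorem 7). By that theorem, the rule is $\delta$-correct under *any* sampling rule that first pulls each arm once; see the proof of Proposition 2 in Ariu and Komiyama (2026). For $t\ge K$ and $\zeta>0$,

$$\beta(t,\delta)\le(1+\zeta)\log(1/\delta)+C_\zeta\log t.\tag{3}$$

## 4 Main Results

### 4.1 Lower and upper bounds

Let $\mu^\varepsilon=(1-\varepsilon,1-2\varepsilon,\dots,1-2\varepsilon)$ and $L=\log(1/\varepsilon)$.

**Theorem 1 (Lower bound).** *Fix $K\ge3$, $a\ge1$ and $b\ge2$. Then $T^\star(\mu^\varepsilon)=\Theta(1/\varepsilon)$, and there are $c_\ast,\gamma,\varepsilon_0>0$, depending only on $(K,a,b)$, with the following property. Let $\tau$ be either*

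- *the GLR time $\tau_\delta$ with $\delta\le1/4$, or*
- *the stopping time of any rule that is $\delta$-correct under posterior tracking, with $\delta\le c_\ast$.*

*For $\varepsilon\le\varepsilon_0$ and $t_\varepsilon=\lfloor\varepsilon^{-b}L^{-\gamma}\rfloor$,*

$$\mathbb P_{\mu^\varepsilon}\big(\tau>t_\varepsilon\ \text{ and }\ S_1(t_\varepsilon)=N_1(t_\varepsilon)\le L^\gamma\big)\ge c_\ast .$$

The event has a finite horizon, so its probability is continuous in the means. The bound therefore holds with $c_\ast/2$ on a small neighborhood of $\mu^\varepsilon$, which includes instances without ties.

**Theorem 2 (Upper bound).** *Fix $a,b\ge1$ and $\zeta>0$. For all $K\ge2$, all $\mu$ with a unique best arm and all $\delta\in(0,1)$,*

$$\mathbb E_\mu[\tau_\delta]\le(1+\zeta)T^\star\log\frac1\delta+C_\zeta\,\frac{T^\star\log^{10}(2T^\star)}{(1-\mu_2)^{b-1}}.$$

*Moreover, $(1-\mu_2)^{-1}\le24T^\star$.*

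**Corollary 1 (Worst-case exponent).** *Fix $K\ge3$ and $a,b\ge1$, and let $\mathcal S(T,\delta)=\sup\{\mathbb E_\mu[\tau_\delta]:T^\star(\mu)\le T\}$. As $T\to\infty$:*

1. *For fixed $\delta\le1/4$, we have $\mathcal S(T,\delta)=T^{b+o(1)}$.*
2. *If $\log(1/\delta)=T^\rho$ with $\rho>0$, then $\mathcal S(T,\delta)/(T\log(1/\delta))$ tends to $1$ when $\rho>b-1$ and to infinity when $\rho<b-1$.*

### 4.2 Neglected arms and trapped rounds

The lower bound rests on an auxiliary experiment. Put $U=\{1,\dots,K\}\setminus\{2,3\}$ and $\nu=1-2\varepsilon$. Arms in $U$ always succeed, and arms 2 and 3 have mean $\nu$. After initialization, the learner alternates between arms 2 and 3 until round $t_0$, and then follows posterior tracking. Let $\mathbb Q$ be the resulting law.

**Proposition 1 (Persistent neglect).** *Fix $K\ge3$ and $b\ge2$. There are $t_0$ and $\gamma$, depending only on $(K,a,b)$, such that for all small $\varepsilon$, with $t_\varepsilon=\lfloor\varepsilon^{-b}L^{-\gamma}\rfloor$,*

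$$\mathbb Q\Big(\sum_{i\in U}N_i(t_\varepsilon)\le L^\gamma\Big)\ge\frac45.$$

For the upper bound, put $\Delta_j=h(\mu_1,\mu_j)$ for $j\ge2$, and

$$\Delta=\Delta_1=\Delta_2,\qquad H=\sum_{i=1}^K\Delta_i^{-2},\qquad \ell=\log(e+H),\qquad \kappa=(1-\mu_2)^{1-b}.$$

A draw makes progress if its information rate is at least of order $1/H$, or if it directs samples to suboptimal arms that it misjudges. We measure this by

$$\Psi(x)=Hg(x)+\sum_{j\ge2}w_j^\star(x)\frac{h^2(x_j,\mu_j)}{\Delta_j^2}.$$

Call $x$ *stalled* if $\Psi(x)<10^{-4}$. Call round $s>K$ *trapped* if $\Pi_{s-1}$ gives mass at least $3/4$ to stalled vectors. Let $B$ be the total number of trapped rounds.

**Proposition 2 (Trapped rounds).** $\mathbb E_\mu[B]\le C\kappa H\ell^9$.

**Proposition 3 (All other rounds).** *For all sufficiently small $\zeta>0$ and all $t\ge C_\zeta H$, there is an event $\mathcal E_t$ with $\mathbb P_\mu(\mathcal E_t^c)\le Ct^{-2}$ on which $\tau_\delta>t$ implies*

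$$t\le B+(1+C\zeta)T^\star\log(1/\delta)+C_\zeta H\log^8t.$$

## 5 Insufficient Exploration under Posterior Tracking

Suppose that arms 2 and 3 hold most of the first $t$ samples. Their sampled failure probabilities are then of order $y=\varepsilon+1/t$. An arm with $N\ll1/y$ successes and no failures competes with them with probability of order $(Ny)^b$. For $b\ge2$, this is too small to maintain its share of the samples. Otherwise the oracle gives it a weight of order $N/(t\log t)$, which produces only polylogarithmic growth.

We now make this precise, using the elementary lemmas of Appendix A. Constants in this section may depend on $K$.

### 5.1 The weight of a neglected arm

**Lemma 1.** *Let $\theta\in(0,1)^K$ have distinct coordinates. Put $x_i=1-\theta_i$, $y=\max\{x_2,x_3\}$ and $\chi=h^2(\theta_2,\theta_3)$. There is an absolute constant $R\ge e$ such that, if $x_i\ge Ry$ for all $i\in U$, then*

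$$w_i^\star(\theta)\le\frac{16\chi}{x_i\log(x_i/y)}\qquad(i\in U).$$

*Proof.* The leader $k$ is arm 2 or arm 3. Lemmas 2(i) and 3 give

$$n_k\ge\frac1{8\chi}\ge\frac1{24y},\qquad h^2(\theta_i,\theta_k)\ge\frac{x_i}{16},\qquad n_ix_i\le1024.$$

Hence $1-m_i\le y+n_ix_i/n_k\le C_0y$ for an absolute constant $C_0\ge1$. With $R=(eC_0)^2$, equation (1) yields

$$\frac1{n_i}\ge d(\theta_i,m_i)\ge x_i\log\frac{x_i}{1-m_i}-x_i\ge\frac{x_i}2\log\frac{x_i}y.$$

The claim follows from $w_i^\star\le n_i/n_k$. ∎

### 5.2 Proof of Proposition 1

We work under $\mathbb Q$. We choose $t_0$ and $A\ge1$ large, and then $\varepsilon$ small. The constants $c,C$ do not depend on these choices. Put

$$M_t=\sum_{i\in U}(N_i(t)+a+b-1),\qquad M_0=(K-2)(a+b),\qquad \psi(t)=\min\Big\{\frac{\log t}{2b},\,A\log L\Big\}.$$

Thus $M_{t_0}=M_0$, and we may assume $\psi(t_0)\ge1$. Let $\sigma$ be the first $t\ge t_0$ at which

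$$M_t>M_0e^{\psi(t)}\qquad\text{or}\qquad\min\{N_2(t),N_3(t)\}<t/20.$$

**Step 1: the two favored arms.** Fix $t_0<t\le\varepsilon^{-b}$, and apply the notation of Lemma 1 to $\theta_t$. Let $\xi=\max_{i=2,3}h^2(\theta_{i,t},\nu)$. On $\{\sigma\ge t\}$, both arms have at least $(t-1)/20$ samples. Lemma 5 gives $\mathbb Q(\sigma\ge t,\ \xi>r^2)\le Ce^{-ctr^2}$, and so

$$\mathbb E[\xi^p;\sigma\ge t]\le Ct^{-p}\qquad(1\le p\le b).\tag{4}$$

Also $\chi\le4\xi$. Since $\sqrt{1-x}=\cos\bar x$ is 1-Lipschitz in $\bar x$, we have $y\le4\varepsilon+2\xi$.

**Step 2: one-step growth.** Condition on $\mathcal F_{t-1}$, $\theta_{2,t}$ and $\theta_{3,t}$, and suppose that $\sigma\ge t$. Write $M=M_{t-1}$ and $M^{(i)}=N_i(t-1)+a+b-1$. For $i\in U$, the variable $x_i$ has law $\mathrm{Beta}(b,a+N_i(t-1))$, whose density is at most $(M^{(i)})^bx^{b-1}$. Because $b\ge2$,

$$\mathbb Q(x_i\le v)\le(M^{(i)}v)^b,\qquad \mathbb E[x_i^{-1};x_i\le v]\le M^{(i)}(M^{(i)}v)^{b-1},\qquad \mathbb E[x_i^{-1}]=\frac{M^{(i)}}{b-1}.$$

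By Lemma 1, the conditional probability that $I_t\in U$ is at most $(RMy)^b+16\chi X$, where

$$X=\sum_{i\in U}\mathbb E\Big[\frac{\mathbf 1\{x_i\ge Ry\}}{x_i\log(x_i/y)}\Big]\le M.$$

If $\xi\le t^{-1/2}$, this bound on $X$ improves. In that case $y\le6t^{-1/b}$, and we split each expectation at $v=t^{-3/(4b)}$. Above $v$, the logarithm is at least $(\log t)/(8b)$ for large $t_0$. The range below $v$ contributes at most $M(M_0t^{-1/(4b)})^{b-1}$ in total. Hence $X\le CM/\log t$.

Put $Y_t=\mathbf 1\{\sigma\ge t\}\log(M_t/M_{t-1})$, which is at most $\mathbf 1\{\sigma\ge t,\ I_t\in U\}/M$. Removing the conditioning and using (4), we obtain

$$\begin{aligned}\mathbb E[Y_t]&\le C\,\mathbb E\Big[M^{b-1}(\varepsilon^b+\xi^b)+\frac{\xi}{\log t}+t^{1/2}\xi^2;\ \sigma\ge t\Big]\\&\le C\Big(L^{Ab}\varepsilon^b+\frac1{t\log t}\Big).\end{aligned}$$

Here we used $M\le M_0L^A$ in the term containing $\varepsilon^b$, and $M\le M_0t^{1/(2b)}$ in the term containing $\xi^b$.

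**Step 3: the envelope is not crossed.** Take $\gamma=Ab+1$. Since $1/\psi(t)$ is at most both $1$ and $2b/\log t+1/(A\log L)$,

$$\mathbb E\sum_{t_0<t\le t_\varepsilon}\frac{Y_t}{\psi(t)}\le C\Big(\frac1L+\frac1{\log t_0}+\frac{\log(bL)}{A\log L}\Big)\le\frac1{10}.$$

With probability at least $9/10$, the sum is at most one. As $\psi$ is nondecreasing, this implies $M_t\le M_0e^{\psi(t)}$ for $t_0\le t\le\min\{\sigma,t_\varepsilon\}$.

No oracle weight exceeds $8/9$, by Lemma 3. Azuma's inequality therefore gives $\mathbb Q(N_i(t)>0.9t)\le e^{-ct}$ for $i=2,3$ and $t\ge t_0$. For large $t_0$, none of these events occurs with probability at least $9/10$.

Suppose that both conclusions hold and that $\sigma\le t_\varepsilon$. At $t=\sigma$ we have $M_t\le M_0e^{\psi(t)}\le t/20$, so $\min\{N_2(t),N_3(t)\}\ge t/20$. This contradicts the definition of $\sigma$. Hence $M_{t_\varepsilon}\le M_0L^A\le L^\gamma$ with probability at least $4/5$. ∎

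## 6 From Exploration Bounds to Sample Complexity

### 6.1 Proof of Theorem 1

Lemma 2(i) gives $h^2(1-\varepsilon,1-2\varepsilon)=\Theta(\varepsilon)$, so $T^\star(\mu^\varepsilon)=\Theta(1/\varepsilon)$ by Lemma 3.

Let $\Omega$ be the set of histories of length $t_\varepsilon$ with two properties:

- The first $t_0$ rounds follow the schedule of the auxiliary experiment and are all successes.
- The arms in $U$ are pulled at most $L^\gamma$ times in total and never fail.

Proposition 1 gives $\mathbb Q(\Omega)\ge4/5-2\varepsilon t_0$.

Let $p_0>0$ be the product of the probabilities with which posterior tracking makes the scheduled choices along the all-success history. It does not depend on $\varepsilon$. For $\lambda=\mu^\varepsilon$ or $\lambda=(\nu,\dots,\nu)$, every $\omega\in\Omega$ satisfies

$$\mathbb P_\lambda(\omega)=p_0\prod_{i\in U}\lambda_i^{N_i(t_\varepsilon)}\,\mathbb Q(\omega)=(1-o(1))\,p_0\,\mathbb Q(\omega),\tag{5}$$

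uniformly in $\omega$ as $\varepsilon\to0$.

The instance $(\nu,\dots,\nu)$ is a limit of instances with best arm 2, and also of instances with best arm 3. By continuity, the events $\{\tau\le t_\varepsilon,\hat a\ne2\}$ and $\{\tau\le t_\varepsilon,\hat a\ne3\}$ each have probability at most $\delta$ under it. Thus $\{\tau\le t_\varepsilon\}$ has probability at most $2\delta$. If $\delta\le c_\ast:=p_0/4$, then (5) gives

$$\mathbb Q(\Omega,\ \tau\le t_\varepsilon)\le1/2+o(1).\tag{6}$$

The GLR rule is also $\delta$-correct under the auxiliary sampling rule, for which (5) holds without the factor $p_0$. For this rule, (6) therefore holds whenever $\delta\le1/4$.

Finally, (5) with $\lambda=\mu^\varepsilon$ gives $\mathbb P_{\mu^\varepsilon}(\Omega,\ \tau>t_\varepsilon)\ge p_0(3/10-o(1))\ge c_\ast$. ∎

### 6.2 Proof of Theorem 2

Take $\zeta$ small, and let $t_1=C_\zeta H\ell^8$ with a sufficiently large constant. For $t\ge t_1$, the last term in Proposition 3 is at most $\zeta t$. Therefore

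$$\mathbb P_\mu(\tau_\delta>t)\le Ct^{-2}+\mathbb P_\mu\big((1-\zeta)t\le B+(1+C\zeta)T^\star\log(1/\delta)\big).$$

Summing over $t$ gives

$$\mathbb E_\mu[\tau_\delta]\le t_1+C+\frac{\mathbb E_\mu[B]+(1+C\zeta)T^\star\log(1/\delta)}{1-\zeta}.$$

Now apply Proposition 2 and Lemma 4, and rescale $\zeta$. The last assertion of the theorem is part of Lemma 4. ∎

### 6.3 Proof of Corollary 1

Theorem 2 gives $\mathcal S(T,\delta)\le(1+\zeta)T\log(1/\delta)+C_\zeta T^b\log^{10}(2T)$. For large $T$, continuity provides $\varepsilon=\Theta(1/T)$ with $T^\star(\mu^\varepsilon)=T$. On this instance, Garivier and Kaufmann (2016, Theorem 1) give $\mathbb E[\tau_\delta]\ge T\,d(\delta,1-\delta)$. For $b\ge2$, Theorem 1 also gives $\mathbb E[\tau_\delta]\ge T^{b-o(1)}$, uniformly in $\delta\le1/4$. These three bounds imply both statements. ∎

## 7 Limitations

We treat a common Beta prior with integer parameters, and we assume exact oracle allocations. The logarithmic factors in the two theorems do not match. The probability $c_\ast$ produced by our proof is very small, and we do not estimate its true value.

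The hard instances have means close to one. Theorem 2 shows that this is necessary, since the remainder is nearly linear in $T^\star$ whenever $\mu_2$ stays away from one. Our lower bound is consistent with the theorem of Ariu and Komiyama (2026), in which the instance is fixed before $\delta$ tends to zero.

## 8 Conclusion

With at least three arms and a common integer Beta prior, each additional prior failure raises the worst-case exponent of posterior tracking by one. Prior successes do not change it. Asymptotic optimality therefore extends to a nearly linear finite-confidence guarantee exactly when $b=1$. The correct logarithmic factor under the uniform prior remains open.

## References

Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.

Ariu, K. and Komiyama, J. (2026). Posterior tracking for best-arm identification in Bernoulli bandits. *NeurIPS*.

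Balagopalan, K., Nguyen, T. N., Zhao, Y., and Jun, K.-S. (2025). Fixing the loose brake: Exponential-tailed stopping time in best arm identification. *ICML*.

Barrier, A., Garivier, A., and Kocák, T. (2022). A non-asymptotic approach to best-arm identification for Gaussian bandits. *AISTATS*.

Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.

Drinea, E., Frieze, A., and Mitzenmacher, M. (2002). Balls and bins models with feedback. *SODA*.

Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.

Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.

Jourdan, M. and Degenne, R. (2023). Non-asymptotic analysis of a UCB-based top two algorithm. *NeurIPS*.

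Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.

Kaufmann, E. and Koolen, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22(246).

Liu, C.-Y. and Li, L. (2016). On the prior sensitivity of Thompson sampling. *ALT*.

Nguyen, N. and Dam, T. (2026). Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951.

Poiani, R., Bernasconi, M., and Celli, A. (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.

Tabata, K., Komiyama, J., Nakamura, A., and Komatsuzaki, T. (2023). Posterior tracking algorithm for classification bandits. *AISTATS*.

Wang, P.-A., Tzeng, R.-C., and Proutiere, A. (2021). Fast pure exploration via Frank-Wolfe. *NeurIPS*.

## A Technical preliminaries

### A.1 Divergence and metric

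**Lemma 2.** *Let $0\le q<p\le1$, $G=p-q$, $V_{\max}=\max_{[q,p]}V$ and $h=h(p,q)$.*

*(i) $G^2/(4V_{\max})\le h^2\le2G^2/V_{\max}$, and $h^2\le3G$.*

*(ii) Both $d(p,q)$ and $d(q,p)$ are at least $\max\{h^2,G^2/(2V_{\max})\}$. Also $d(x,\lambda)\le(x-\lambda)^2/V(\lambda)$.*

*(iii) If $\lambda\in[e^{-r},1-e^{-r}]$, then $|\sqrt{d(p,\lambda)}-\sqrt{d(q,\lambda)}|\le\sqrt{2+r}\,h$. In particular, $d(x,\lambda)\le(2+r)h^2(x,\lambda)$ for all $x$.*

*Proof.* (i) We have $h=\int_q^p du/(2\sqrt{V(u)})$. By concavity, $V_{\max}\min\{v,1-v\}\le V(q+vG)\le V_{\max}$ for $v\in[0,1]$. Integrating gives the first pair of bounds. The last follows from $G=\sin(\bar p-\bar q)\sin(\bar p+\bar q)\ge\sin^2h$.

(ii) Use $d(x,\lambda)=\int_\lambda^x(x-u)V(u)^{-1}du$ and Jensen's bound $d\ge-2\log\cos h\ge h^2$. The upper bound is the usual $\chi^2$ bound.

(iii) Let $f\le e^r$ be the likelihood ratio of $\mathrm{Bern}(x)$ to $\mathrm{Bern}(\lambda)$. The squared derivative of $\sqrt{d(x,\lambda)}$ with respect to $\bar x$ equals $\mathrm{Var}_x(\log f)/d(x,\lambda)$. The elementary inequality $u^2\le(2+u_+)(u-1+e^{-u})$ gives $f\log^2f\le(2+r)(f\log f-f+1)$. Taking expectations under $\mathrm{Bern}(\lambda)$ bounds the squared derivative by $2+r$. ∎

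### A.2 Oracle estimates

**Lemma 3.** *Let $x$ have leader $k$, and put $h_j=h(x_j,x_k)$. Then $\max_iw_i^\star(x)\le8/9$ and $T^\star(x)\le576\sum_{j\ne k}h_j^{-2}$. For every $j\ne k$,*

$$n_j\le3n_k,\qquad \frac1{d(x_j,x_k)}\le n_j\le\frac{64}{h_j^2},\qquad n_k\ge\frac1{8h_j^2}.$$

*Proof.* Put $u=n_k/(n_k+n_j)$, and let $\rho_j$ be the $j$th summand in (2). We have $V\le V(m_j)/u$ on $[m_j,x_k]$, and $V\le V(m_j)/(1-u)$ on $[x_j,m_j]$. Lemma 2(ii) therefore gives

$$\frac{(1-u)^2}{2u}\le\rho_j\le\frac{2(1-u)}{u^2}.$$

Since $\rho_j\le1$, we get $u\ge1/4$. Thus $n_j\le3n_k$ and $w_j^\star\le3/4$. It also follows that $\rho_j\le8n_j/n_k$, and summing over $j$ gives $w_k^\star\le8/9$.

Next, $m_j-x_j\ge(x_k-x_j)/4$, so (1) and Lemma 2 give $1/n_j\ge d(x_j,m_j)\ge h_j^2/64$. The bound on $T^\star(x)$ follows from $T^\star(x)\le9\sum_{j\ne k}n_j$.

Taking $\lambda_k=\lambda_j=x_k$ in (1) gives the lower bound on $n_j$. At the midpoint of $[x_j,x_k]$, the function $V$ is at least half its maximum on that interval. Taking both $\lambda$'s equal to the midpoint therefore gives $1\le2(n_k+n_j)h_j^2\le8n_kh_j^2$. ∎

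**Lemma 4.** *We have $K\le3H$, $1/\log2\le T^\star\le576H$, $H\le CT^\star\log(2T^\star)$ and $(1-\mu_2)^{-1}\le24T^\star$.*

*Proof.* The first bound follows from $\Delta_i\le\pi/2$. Taking both $\lambda$'s equal to $1/2$ in (1) gives $T^\star\ge1/\log2$. Lemmas 2 and 3 give $T^\star\le576H$ and $(1-\mu_2)^{-1}\le3\Delta^{-2}\le24T^\star$.

Now take both $\lambda$'s in (1) to be the projection of $\mu_1$ onto $[e^{-r},1-e^{-r}]$. Lemma 2 gives

$$1\le(2+r)\big(2n_j(\mu)\Delta_j^2+6T^\star e^{-r}\big).$$

For $r=2\log(CT^\star)$ with $C$ large, this implies $\Delta_j^{-2}\le4(2+r)n_j(\mu)$. Summing over $j\ge2$ bounds $H$. ∎

### A.3 Concentration

Suppose that the first $n$ rewards of arm $i$ contain $S$ successes. Put $\hat\mu_{i,n}=S/n$ and $M=n+a+b-1$. The density of $\pi_{i,n}$ is at most $M$, and the Beta–binomial identity reads

$$\pi_{i,n}((x,1])=\mathbb P(\mathrm{Bin}(M,x)\le a+S-1).\tag{7}$$

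**Lemma 5.** *For $n\ge1$ and $r>0$,*

$$\mathbb P\Big(\sup_{m\ge n}h(\hat\mu_{i,m},\mu_i)>r\Big)\le2e^{-nr^2},\qquad \pi_{i,n}\big(h(\cdot,\hat\mu_{i,n})>r\big)\le Ce^{-nr^2/4}.$$

*Proof.* The first bound is the maximal Chernoff inequality combined with $d\ge h^2$. For the second, both $(a+S-1)/M$ and $(a+S)/M$ are within $(a+b)/n$ of $S/n$. They are thus within $h$-distance $r_0=\sqrt{3(a+b)/n}$ of it. For $r\ge2r_0$, apply Chernoff's inequality to (7) and to its complement. For $r<2r_0$, the bound is trivial once $C\ge e^{3(a+b)}$. ∎

We also use the following standard inequality. Let $Y_s\in\{0,1\}$ be adapted, with conditional means $p_s$, and let $\zeta\in(0,1]$. With probability at least $1-e^{-r}$,

$$\sum_{u\le s}p_u\le(1+\zeta)\sum_{u\le s}Y_u+2r/\zeta\qquad\text{for all }s.\tag{8}$$

This follows from Ville's inequality for the supermartingale $\exp\{(1-e^{-\zeta})\sum p_u-\zeta\sum Y_u\}$.

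## B Proof of Proposition 2

Let $\mathcal D=\{2^m\Delta/4:m=0,1,\dots\}\cap(0,\bar\mu_1)$, so that $|\mathcal D|\le C\ell$. For $D\in\mathcal D$, define $z_D$ by $\bar z_D=\bar\mu_1-D$. Let $J_D$ be the middle third of $[z_D,\mu_1]$, and put

$$O_{D,n}=\frac{\pi_{1,n}([0,z_D])}{\pi_{1,n}(J_D)},\qquad \mathcal A_D=\Big\{x:\ \bar\mu_1-4D\le\max_{j\ge2}\bar x_j\le\bar\mu_1-D\Big\}.$$

### B.1 Auxiliary lemmas

The first lemma shows that a stalled draw underestimates arm 1 at some scale $D$. The second bounds the waiting time for an accurate draw at that scale. The third limits the competition that such a draw faces.

**Lemma 6.** *If $x$ is stalled, then $x_1\le z_D$ and $x\in\mathcal A_D$ for some $D\in\mathcal D$.*

*Proof.* Let $k$ be the leader and $D'=\bar\mu_1-\bar x_k$. Call $j\ge2$ *displaced* if $h(x_j,\mu_j)>\Delta_j/2$. Call any arm $j$ *distant* if $h(x_j,x_k)\ge\Delta_j/4$. By Lemma 3, the arms of these two kinds have total weight at most $1024\Psi(x)<1/9$. No weight exceeds $8/9$, so at least two arms are of neither kind.

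If $D'\le\Delta/4$, then every $j\ge2$ is displaced or distant, which is impossible. Hence $D'>\Delta/4$.

Suppose next that $\bar x_j<\bar\mu_1-2D'$ for all $j\ne k$. Then $h(x_j,x_k)\ge(\bar\mu_1-\bar x_j)/2>D'$. Every $j\ne k$ is then displaced or distant, which is again impossible.

The two largest values $\bar x_i$ therefore lie in $[\bar\mu_1-2D',\bar\mu_1-D']$. Choose $D\in\mathcal D$ with $D\le D'<2D$. ∎

**Lemma 7.** *For $D\in\mathcal D$, we have $\sum_{n\ge1}\mathbb E_\mu[O_{D,n}]\le C\kappa\ell/D^2$.*

*Proof.* Write $z=z_D$, $J=J_D$ and $G=\mu_1-z$. Since $\pi/2-\bar z\ge(\pi/2-\bar\mu_2)/4$, concavity of the sine gives $1-z\ge(1-\mu_2)/16$. For $\lambda\in J$, we have $\lambda\ge z$ and $1-\lambda\ge(1-z)/3$. The prior density on $[0,z]$ is therefore at most $C\kappa$ times its minimum on $J$.

Let $p_x$ be the likelihood of the first $n$ rewards of arm 1 under mean $x$. By Cauchy–Schwarz,

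$$O_{D,n}\le\frac{C\kappa}{|J|^2}\int_0^z\!\!\int_J\frac{p_x}{p_\lambda}\,d\lambda\,dx.$$

A direct calculation gives

$$\mathbb E_\mu\Big[\frac{p_x}{p_\lambda}\Big]=\Big(1-\frac{(\mu_1-\lambda)(\lambda-x)}{V(\lambda)}\Big)^n.$$

Sum this geometric series, using $\mu_1-\lambda\ge G/3$ and $\lambda-x\ge z+G/3-x$. We obtain

$$\sum_n\mathbb E_\mu[O_{D,n}]\le C\kappa\,\frac{\max_{[z,\mu_1]}V}{G^2}\,\log\Big(1+\frac3G\Big).$$

By Lemma 2(i), the fraction is at most $2/D^2$, and $G\ge\Delta^2/48$. ∎

**Lemma 8.** *For $j\ge2$, $n\ge1$ and $D\in\mathcal D$, with $z=z_D$,*

$$\int_0^z\frac{\pi_{j,n}(dx)}{h^2(x,\mu_1)}\le C\ell^3n+\frac C{D^2}\Big(\pi_{j,n}((z,1])+\frac1K\Big).$$

*Proof.* Put $M=n+a+b-1$ and $\Phi(x)=\pi_{j,n}((x,1])$. The integrand is at most $D^{-2}$. If $z\le1/M$, then (7) gives $\Phi(z)\ge(1-z)^M\ge1/4$, and the claim follows.

Otherwise, set $p=1+\log K\le C\ell$ and $u=\min\{\sqrt{V(z)/M},\,1-z\}/p$. Then $pu\le\min\{z,1-z\}$. Under $\mathrm{Bin}(M,z)$, the likelihood ratio of $\mathrm{Bin}(M,z-u)$ has $p$th moment

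$$\Big(z\big(1-\tfrac uz\big)^p+(1-z)\big(1+\tfrac u{1-z}\big)^p\Big)^M\le\Big(1+\frac{p^2u^2}{V(z)}\Big)^M\le e,$$

where we used $e^v\le1+v+v^2$ for $|v|\le1$. Hölder's inequality and (7) give

$$\Phi(z-u)\le e\,\Phi(z)^{1-1/p}\le e^2(\Phi(z)+1/K).$$

This bounds the integral over $[z-u,z]$. For $x\le z-u$, there are two cases.

- If $pu=\sqrt{V(z)/M}$, we use $V\le2V(z)$ on $[z-u,z]$. Lemma 2(i) gives $h^2(x,\mu_1)\ge h^2(z-u,z)\ge1/(8p^2M)$.
- If $pu=1-z$, then $1-x\le2p(z-x)$, so $h^2(x,\mu_1)\ge(1-x)/(16p^2)$. The density is at most $M$, so the integral is at most $16p^2M\log(1/(1-z))$.

Since $1-z\ge\Delta^2/48$, both cases contribute at most $C\ell^3n$. ∎

### B.2 Counting trapped rounds

For $j\ge2$, let $q_j$ be the largest $n$ with $\pi_{j,n}(h(\cdot,\mu_j)>\Delta_j/2)>1/K$, or zero if there is none. Lemma 5 gives $\mathbb P(q_j\ge n)\le2e^{-n\Delta_j^2/16}$ for $n\ge C\ell/\Delta_j^2$. Therefore

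$$\tilde H=H+\sum_{j\ge2}q_j\qquad\text{satisfies}\qquad\mathbb E_\mu[\tilde H]\le CH\ell.$$

This variable is independent of the reward sequence of arm 1. For $n>q_j$, the integral in Lemma 8 is at most $4\Delta_j^{-2}+D^{-2}/K$.

Fix a sample path and a trapped round $s$. Write $\Pi=\Pi_{s-1}$, with marginals $\pi_j$. The events $\{\max_{j\ge2}x_j\le z_D\}$ are nested, so those of mass below $1/2$ have a union of mass below $1/2$. By Lemma 6, some $D\in\mathcal D$ satisfies

$$\Pi\Big(\max_{j\ge2}x_j\le z_D\Big)\ge\frac12,\qquad \pi_1([0,z_D])\,\Pi(\mathcal A_D)\ge\frac1{4|\mathcal D|}\ge\frac c\ell.\tag{9}$$

The first inequality implies $\sum_{j\ge2}\pi_j((z_D,1])\le\log2$.

Put $\Xi(x)=\sum_{j\ge2}h^{-2}(x_j,\mu_1)$. Apply Lemma 8 to the arms with $N_j(s-1)\le q_j$, and the bound for $n>q_j$ to the others. Since $D^{-2}\le16H$, this gives $\int_{\mathcal A_D}\Xi\,d\Pi\le C\ell^3\tilde H$. By (9) and Markov's inequality,

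$$\Pi\big(\mathcal A_D\cap\{\Xi\le C\ell^4\tilde H\}\big)\ge c/\ell.$$

This event does not involve $x_1$. Suppose that it holds and that $x_1\in J_D$. Then arm 1 leads, and Lemma 2(i) gives $h(x_1,z_D)\ge D/9$. It follows that $h(x_1,x_j)\ge h(\mu_1,x_j)/9$ for all $j\ge2$, while the runner-up is within distance $4D$ of $x_1$. Lemma 3 yields $T^\star(x)\le C\,\Xi(x)$ and $n_1(x)\ge c/D^2$. Hence

$$p_s:=\mathbb P_\mu(I_s=1\mid\mathcal F_{s-1})\ge\frac{c\,\pi_1(J_D)}{D^2\ell^5\tilde H}.$$

By (9), $\pi_1(J_D)\ge c/(\ell\,O_{D,N_1(s-1)})$. We have shown that, on every path,

$$\mathbf 1\{s\text{ is trapped}\}\le C\ell^6\tilde H\sum_{D\in\mathcal D}D^2\,O_{D,N_1(s-1)}\,p_s.$$

Now condition on all reward sequences. The conditional probability of pulling arm 1 in round $s$ is still $p_s$, and $N_1$ leaves each value at most once. Therefore

$$\mathbb E_\mu[B\mid\text{reward sequences}]\le C\ell^6\tilde H\sum_{D\in\mathcal D}D^2\sum_{n\ge1}O_{D,n}.$$

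The odds depend only on the rewards of arm 1, so they are independent of $\tilde H$. Lemma 7 gives $\mathbb E_\mu[B]\le C\kappa H\ell^9$. ∎

## C Proof of Proposition 3

Put $\Lambda=\log t$ and $\eta=\zeta/\Lambda^2$. By Lemma 4, we may assume that $K$, $T^\star$, $e+H$ and $2/\zeta$ are all at most $t$. Write $e_{i,s}=h(\theta_{i,s},\mu_i)$ and $W_i(s)=\sum_{K<u\le s}w_{i,u}$. Sums over rounds start at $K+1$.

Let $\mathcal E_t$ be the event that the following hold for all $i$ and all $K<s\le t$:

- (a) $e_{i,s}^2\le C\Lambda/N_i(s-1)$ and $h^2(\hat\mu_i(s),\mu_i)\le C\Lambda/N_i(s)$.
- (b) $\theta_{i,s}\in[t^{-6},1-t^{-6}]$.
- (c) $W_i(s)\le(1+\zeta)N_i(s)+C\Lambda/\zeta$.
- (d) Among rounds $K+1,\dots,s$, the number of untrapped rounds is at most $C\Lambda$ plus eight times the number of draws that are not stalled.

Lemma 5, the density bound and (8) give $\mathbb P_\mu(\mathcal E_t^c)\le Ct^{-2}$. We work on $\mathcal E_t$. By (c), $1+W_i(s)\le C_\zeta\Lambda N_i(s-1)$. Combining this with (a) gives

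$$(1+W_i(s))\,e_{i,s}^2\le C_\zeta\Lambda^2,\qquad\text{and hence}\qquad\sum_{s\le t}w_{i,s}e_{i,s}^2\le C_\zeta\Lambda^3.\tag{10}$$

Call round $s$ *accurate* if $e_{i,s}\le\eta\Delta_i$ for all $i$. Call it *precise* if, in addition, $n_1(\theta_s)e_{1,s}^2\le\eta^2$. Let $\sigma$ be the last inaccurate round up to $t$, or $K$ if there is none.

**Step 1: rounds up to $\sigma$.** Let $D_s=\max\{e_{i,s}:e_{i,s}>\eta\Delta_i\}$, with $D_s=0$ in accurate rounds. We claim that

$$D\ge\max\{D_s,\eta\Delta_i\}\quad\Longrightarrow\quad g(\theta_s)\le C\Lambda D^2\eta^{-2}\,w_{i,s}.\tag{11}$$

Indeed, every arm satisfies $e_{j,s}\le\max\{D,\eta\Delta_j\}$, and $\eta\Delta\le D$. The leader's draw is therefore within distance $D$ of $\mu_1$. The draws of arms $i$, $1$ and $2$ are then within $3D/\eta$ of the leader's draw. If $i$ is not the leader, (11) follows from the lower bound on $n_i$ in Lemma 3, together with (b) and Lemma 2(iii). If $i$ is the leader, apply the lower bound on $n_k$ with a non-leading arm in $\{1,2\}$.

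Group the inaccurate rounds according to the power of two $D$ for which $D/2<D_s\le D$. There are at most $C_\zeta\Lambda$ groups. In one group, let $s'$ be the last round and $i$ an arm attaining $D_{s'}$. Then (11) applies to this arm throughout the group, and (10) gives $W_i(s')\le C_\zeta\Lambda^2/D^2$. So $g(\theta_s)$ sums to at most $C_\zeta\Lambda^3/\eta^2$ over the group.

The same bound holds for the accurate rounds before $\sigma$. To see this, take an arm with $e_{i,\sigma}>\eta\Delta_i$, and use $D=\eta\Delta_i$ and $s'=\sigma$. Altogether, $\sum_{s\le\sigma}g(\theta_s)\le C_\zeta\Lambda^8$.

With (10), this gives $\sum_{s\le\sigma}\Psi(\theta_s)\le C_\zeta H\Lambda^8$. Each draw that is not stalled contributes at least $10^{-4}$ to this sum. By (d) and $K\le3H$,

$$\sigma\le B+C_\zeta H\Lambda^8.\tag{12}$$

**Step 2: accurate rounds that are not precise.** In an accurate round, arm 1 leads and $h(\theta_{1,s},\theta_{j,s})\ge\Delta_j/2$. Thus $g(\theta_s)\ge c/H$ by Lemma 3. If the round is not precise, then $w_{1,s}e_{1,s}^2\ge c\eta^2/H$. By (10), there are at most $C_\zeta H\Lambda^7$ such rounds.

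**Step 3: the rate in a precise round.** We show that a precise draw $\theta$, with errors $e_i$, satisfies

$$g(\theta)\ge(1-C\zeta)/T^\star(\mu).\tag{13}$$

We may assume $T^\star(\theta)\ge T^\star(\mu)$. With $n_i=n_i(\mu)$, define

$$F_j(p,q)=\inf_{\lambda_1\le\lambda_j}\{n_1d(p,\lambda_1)+n_jd(q,\lambda_j)\}.$$

Then $F_j(\mu_1,\mu_j)=1$. It suffices to prove $F_j(\theta_1,\theta_j)\ge1-C\zeta$ for all $j\ge2$, since the allocation $w^\star(\mu)$ then witnesses (13).

Projecting $\lambda_1,\lambda_j$ onto $[t^{-2},1-t^{-2}]$ preserves their order and increases each divergence by at most $2t^{-2}$. Lemma 2(iii) and Minkowski's inequality therefore give

$$\sqrt{F_j(p,q)}\le\sqrt{F_j(p',q')+\zeta}+C\sqrt\Lambda\,\big(\sqrt{n_1}\,h(p,p')+\sqrt{n_j}\,h(q,q')\big).\tag{14}$$

Lemma 3 gives $n_je_j^2\le64\eta^2$, so replacing $\mu_j$ by $\theta_j$ costs at most $C\zeta$ in (14). For arm 1, we distinguish two cases.

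*Case 1: $\mu_1-\theta_1\le2\eta(1-\theta_1)$.* It is enough to show that $F_j(\theta_1,\mu_j)\ge1-8\eta$. If $\theta_1\ge\mu_1$, this holds because $F_j$ is nondecreasing in its first argument. Otherwise, put $u=n_1/(n_1+n_j)$. For $p>q$, the quantity $F_j(p,q)$ is a Jensen gap of the negative entropy, whose second derivative is $1/V$. Hence

$$F_j(p,q)=(n_1+n_j)(p-q)^2\int_0^1\frac{\min\{v(1-u),\,u(1-v)\}}{V(q+v(p-q))}\,dv.$$

Take $q=\mu_j$, and lower $p$ from $\mu_1$ to $\theta_1$. By Lemma 2(i), $p-q$ is multiplied by at least $1-3\eta$. By the case assumption, each denominator is multiplied by at most $(1-2\eta)^{-1}$. The required bound follows.

*Case 2: $\mu_1-\theta_1>2\eta(1-\theta_1)$.* Write $n_i'=n_i(\theta)$, and let $m_i$ be the pooled means for $\theta$. Lemma 2(i) gives $e_1^2\ge\eta^2(1-\theta_1)$, so precision implies $1-\theta_1\le1/n_1'$. By (b) and Lemmas 2 and 3, $n_i'(\theta_1-\theta_i)\ge c/\Lambda$ for $i\ge2$. Therefore

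$$\theta_1-m_i=\frac{n_i'(\theta_1-\theta_i)}{n_1'+n_i'}\ge y:=\frac c{\Lambda n_1'},\qquad d(\theta_1,m_i)\ge\frac{y^2}{2(1-\theta_1+y)}\ge\frac c{\Lambda^2n_1'}.$$

Equations (1) and (2) give $\sum_{i\ge2}n_i'd(\theta_1,m_i)\le1$, and so $T^\star(\theta)\le C\Lambda^2n_1'$. Consequently,

$$n_1e_1^2\le T^\star(\theta)e_1^2\le C\Lambda^2\eta^2.$$

Replacing $\mu_1$ by $\theta_1$ thus costs at most $C\Lambda^{3/2}\eta\le C\zeta$ in (14). This proves (13).

**Step 4: the stopping statistic.** Suppose that $\tau_\delta>t$, so that $\Gamma_1(t)<\beta(t,\delta)$. After projection, there are $j\ge2$ and $\lambda_1\le\lambda_j$ in $[t^{-2},1-t^{-2}]$ with

$$\sum_{i\in\{1,j\}}N_i(t)\,d(\hat\mu_i(t),\lambda_i)\le\beta(t,\delta)+1.$$

In each accurate round, (1) gives $g(\theta_s)\le\sum_{i\in\{1,j\}}w_{i,s}d(\theta_{i,s},\lambda_i)$. Let $g_{\rm acc}$ be the sum of $g(\theta_s)$ over the accurate rounds up to $t$. By Lemma 2(iii) and Minkowski's inequality,

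$$\sqrt{g_{\rm acc}}\le\Big(\sum_{i\in\{1,j\}}W_i(t)\,d(\hat\mu_i(t),\lambda_i)\Big)^{1/2}+C\Big(\Lambda\sum_{i\in\{1,j\}}\sum_{s\le t}w_{i,s}h^2(\theta_{i,s},\hat\mu_i(t))\Big)^{1/2}.$$

By (c) and $d(\cdot,\lambda_i)\le2\Lambda$, the first bracket is at most $(1+\zeta)\beta(t,\delta)+C_\zeta\Lambda^2$. By (a), (c) and (10), the second is at most $C_\zeta\Lambda^4$. Squaring and using (3), we obtain

$$g_{\rm acc}\le(1+C\zeta)\log(1/\delta)+C_\zeta\Lambda^4.$$

By (13), the number of precise rounds is at most $(1+C\zeta)T^\star g_{\rm acc}$. Every round after $\sigma$ is accurate. Adding (12) and the bound from Step 2, and using $T^\star\le576H$, completes the proof. ∎
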